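# Worst-case optimal Berry–Esseen bounds for the Hill estimator with heterogeneous power law data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normal approximation to the Hill estimator for independent observations whose individual distributions are arbitrary and whose average distribution has an approximately Pareto tail. Let $k$ be the number of order statistics used, and let $\sigma^2$ be the finite-sample version of the variance reduction factor $1-R(1,1)$ of Einmahl and He (2023). Apart from a bias term, the Kolmogorov distance to the normal law is at most a constant times $\min\{1,\sqrt\epsilon,\epsilon\log k\}$, where $\epsilon=k^{-1/2}\sigma^{-5/3}$. For large $k$ and every $\sigma$ below an absolute constant, this is the exact worst-case order among samples with variance factor at least $\sigma^2$. The bound covers the degenerate case $R(1,1)=1$: when the bias is negligible, asymptotic normality holds whenever the rate $\sqrt k/\sigma$ is $o(k^{4/5})$, and it can fail at the rate $k^{4/5}$. The proofs rest on a coupling of the estimator with a normal variance-mean mixture. We also treat a heterogeneous locations model and extreme quantile estimation.

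*MSC2020 subject classifications.* Primary 62G32, 62E17; secondary 62G30, 60F05.

*Key words and phrases.* Berry–Esseen bound, Hill estimator, nonidentical distributions, quantile coupling.

## 1. Introduction

Let $X_1,\dots,X_p$ be independent random variables with order statistics $X_{1:p}\le\dots\le X_{p:p}$. The Hill (1975) estimator of a positive extreme value index $\gamma$ is
$$\widehat\gamma=\frac1k\sum_{i=0}^{k-1}\log X_{p-i:p}-\log X_{p-k:p}.$$
For i.i.d. data its distribution is well understood; see de Haan and Ferreira (2006) for asymptotic normality and Cheng and Pan (1998) for expansions. For an i.i.d. Pareto sample, $k\widehat\gamma/\gamma$ has a gamma distribution, and the error of the normal approximation has order $k^{-1/2}$.

For nonidentical distributions, Einmahl, de Haan and Zhou (2016) treated proportional tails. Einmahl and He (2023), henceforth EH, allowed very different distributions and took $\gamma$ to be the index of their average. Their Theorem 2.2 gives
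$$\sqrt k(\widehat\gamma-\gamma)\xrightarrow{d}\mathrm N\big(0,\gamma^2(1-R(1,1))\big),\tag{1}$$
where $R(1,1)\in[0,1]$ measures heterogeneity in the tail. He and Einmahl (2024) extended the theory to real $\gamma$ and the moment estimator. Daouia, Hachem and Stupfler (2026) proved asymptotic normality of the Hill and related estimators under weaker conditions and with explicit bias. Their high-level result also permits serial dependence. Einmahl and He (2026) allow a vanishing variance factor for the empirical distribution function at a fixed quantile, which is a linear statistic.

To our knowledge two questions about (1) have remained open. How accurate is the approximation? And what happens when $R(1,1)=1$, so that the limit is degenerate? We answer both with one inequality. Let $\sigma_p^2$ be the finite-sample version of $1-R(1,1)$, and put
$$\epsilon=k^{-1/2}\sigma^{-5/3},\qquad r(k,\sigma)=\min\{1,\sqrt\epsilon,\epsilon\log k\}.\tag{2}$$
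Let $b_p$ be the measure of bias that EH require to vanish. If $2\le k\le p/2$ and $b_p\le1$, then
$$\sup_x\left|\mathbb P\left(\frac{\sqrt k(\widehat\gamma-\gamma)}{\gamma\sigma_p}\le x\right)-\Phi(x)\right|\le C\left\{r(k,\sigma_p)+\frac{b_p}{\sigma_p}\right\},$$
where $C$ depends only on two parameters in the definition of $b_p$. We need no density, no stability condition and no limit function $R$.

For large $k$ and small $\sigma$ we prove a matching lower bound over samples with an exactly Pareto average and $\sigma_p\ge\sigma$. It holds for every choice of centering and scaling. Thus, even when $\sigma_p$ is bounded below by a small constant, the worst-case error has order $k^{-1/2}\log k$ rather than $k^{-1/2}$. When $\sigma_p\to0$ and the bias is negligible, normality persists as long as $k^{3/10}\sigma_p\to\infty$. At the boundary we give an example that satisfies all the conditions of EH and in which $k^{4/5}(\widehat\gamma-\gamma)$ has a skewed limit.

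Both phenomena come from the random threshold $X_{p-k:p}$, which produces a remainder of the type studied by Kiefer (1967). We keep this remainder and couple $\widehat\gamma$ with a mixture of normal variables. The method combines conditional Bernoulli sampling, as in Hájek (1964), with the principle of Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021) that a zero-free Laplace transform forces approximate normality.

Section 2 contains the general results. Section 3 treats a heterogeneous locations model, in which $\sigma_p\to0$ occurs naturally. Section 4 concerns extreme quantiles. All proofs are in Section 5.

## 2. Finite-sample theory for heterogeneous extremes

Let $F_p$ be the average of the distribution functions of the independent variables $X_1,\dots,X_p$. Write $T_p=1-F_p$, and let $Q_p$ be the left-continuous inverse of $F_p$. Fix $\gamma>0$ and put $u_p=Q_p(1-k/p)$. On the event $\{X_{p-k:p}\le0\}$ our statistics may be defined arbitrarily. We write sd for standard deviation and
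$$\mathcal K(Y)=\sup_x|\mathbb P(Y\le x)-\Phi(x)|.$$
Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

**Assumption 2.1** (Threshold). We have $200\le k\le p/2$ and $Q_p(1-(k+\ell)/p)>0$, where $\ell=3\sqrt{k\log k}$.

Note that $\ell\le k/2$. To allow for atoms, take independent uniform-$(0,1)$ variables $U_i$, independent of the data, and define
$$\xi_i=p\{T_p(X_i)+U_i(F_p(X_i)-F_p(X_i-))\},\qquad N(t)=\sum_{i=1}^p\mathbb 1[\xi_i\le t].$$
The distributional transform (Rüschendorf (2009)), applied to a randomly chosen observation, gives
$$X_i=Q_p(1-\xi_i/p)\ \text{ a.s.},\qquad \mathbb EN(t)=t\quad(0\le t\le p).\tag{3}$$
In particular the $\xi_i$ have densities. If $F_p$ is continuous, $N(k)$ is a.s. the number of observations above $u_p$. Define the log-excesses and their sum by
$$Y_i=\frac1\gamma\log\frac{\max\{X_i,u_p\}}{u_p},\qquad S=\sum_{i=1}^pY_i.$$

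**Assumption 2.2** (Largest observations). The number $M\ge\log k$ satisfies $\sum_i\mathbb E\,Y_i^2\mathbb 1[Y_i>M]\le1/k$.

Such an $M$ exists whenever the $Y_i$ have finite variances. Put
$$\gamma_p=\frac\gamma k\,\mathbb ES,\qquad s^2=k\sigma_p^2=\operatorname{var}(S-N(k)),\qquad w^2=\operatorname{var}N(k)\le k.$$
Whenever we divide by a standard deviation, it is assumed positive. The regularity of $F_p$ near the threshold is measured by
$$\omega=\sup_{|t-k|\le\ell}|kh(t)+t-k|,\qquad\text{where }h(t)=\frac1\gamma\log\frac{Q_p(1-t/p)}{u_p}.$$
For the Pareto average $T_p(x)=x^{-1/\gamma}$, $x\ge1$, we have $h(t)=\log(k/t)$, $\gamma_p=\gamma$ and $\omega\le9\log k$, and we can take $M=4\log k$.

Our first result is the coupling. Let $\beta=\operatorname{cov}(S,N(k))/w^2$ if $w\ge1$ and $\beta=0$ otherwise, and define
$$W=\frac k\gamma(\widehat\gamma-\gamma_p),\qquad g(t)=\operatorname{sd}(S-\beta N(t)),\quad t\in\mathbb R.$$

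**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, an extension of the probability space carries independent standard normal variables $Z_1,Z_2$ such that, with probability at least $1-2/k$,*
$$\big|W-(1-\beta)wZ_1-g(k+wZ_1)Z_2\big|\le C(M+\omega)\,\Xi^4,\qquad \Xi:=1+|Z_1|+|Z_2|.$$

The variable $Z_1$ describes the position of the random threshold, and $g(k+wZ_1)$ the remaining spread given that position. No lower bound on any variance is needed. For a Pareto average the theorem describes $\widehat\gamma$ up to $O_{\mathbb P}(k^{-1}\log k)$, whatever the heterogeneity. Comparing the mixture with a normal law gives the next result.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2,*
$$\mathcal K\left(\frac{\sqrt k(\widehat\gamma-\gamma_p)}{\gamma\sigma_p}\right)\le C\left\{\frac{M+\omega}s+\min\left(\frac{Mw}{s^2},\frac{\sqrt w}s\right)\right\}.$$

In particular, the left-hand side tends to zero if $k\to\infty$, $\liminf\sigma_p>0$ and $M+\omega=o(\sqrt k)$. The bias $\gamma_p-\gamma$ need not be negligible for this.

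In the setting of EH, $s^2/k$ and $w^2/k$ have the same limit. When that limit is zero, however, $w$ can be much larger than $s$. The power law restricts how much larger. Write $G_p(x)=\frac pkT_p(u_px^{-\gamma})$.

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2,*
$$w^2\le k\Big\{3\sigma_p^{2/3}+2\sup_{0<x\le1}|G_p(x)-x|\Big\}.$$

**Assumption 2.3** (Power law). We have $2\le k\le p/2$, $u_p>0$ and, for some $\eta\in(0,\frac12)$ and $\delta\in(0,1]$,
$$b_p:=\sup_{0<x<1+\delta}\frac{\sqrt k\,|G_p(x)-x|}{x^\eta}\le1.$$

This assumption involves only the average distribution. Condition (4) of EH is the requirement $b_p\to0$. Our main result needs nothing else.

**Theorem 2.3.** *Under Assumption 2.3, with $r$ as in (2) and a constant $C_{\eta,\delta}$ depending only on $\eta$ and $\delta$,*
$$\mathcal K\left(\frac{\sqrt k(\widehat\gamma-\gamma)}{\gamma\sigma_p}\right)\le C_{\eta,\delta}\left\{r(k,\sigma_p)+\frac{b_p}{\sigma_p}\right\}.$$

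**Corollary 2.1.** *Consider a triangular array with $k\to\infty$ that satisfies Assumption 2.3 with fixed $\gamma,\eta,\delta$.*

(i) *If $k^{3/10}\sigma_p\to\infty$ and $b_p/\sigma_p\to0$, then $\sqrt k(\widehat\gamma-\gamma)/(\gamma\sigma_p)\xrightarrow{d}\mathrm N(0,1)$.*

(ii) *If $b_p\to0$ and $\sigma_p\to\sigma\ge0$, then $\sqrt k(\widehat\gamma-\gamma)\xrightarrow{d}\mathrm N(0,\gamma^2\sigma^2)$. The conditions of Theorem 2.2 of EH imply these conditions, with $\sigma^2=1-R(1,1)$.*

Part (ii) recovers (1). We next show that the function $r$ cannot be improved.

**Theorem 2.4.** *There are absolute constants $c_0,\sigma_0,k_0>0$ with the following property. For all $k\ge k_0$, $p\ge3k$, $\gamma>0$ and $0<\sigma\le\sigma_0$, there are independent $X_1,\dots,X_p$ with $T_p(x)=x^{-1/\gamma}$ for $x\ge1$, with $\sigma_p\ge\sigma$, and with*
$$\inf_{\mu\in\mathbb R,\ \varsigma>0}\mathcal K\big((\widehat\gamma-\mu)/\varsigma\big)\ge c_0\,r(k,\sigma).$$

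For these samples $b_p=0$ and $r(k,\sigma_p)\le r(k,\sigma)$, so the upper and lower bounds match. The choice $\sigma=\sigma_0$ shows that the logarithm is needed. The choice $\sigma\asymp k^{-3/10}$ shows that the variance condition in Corollary 2.1(i) is sharp. These are worst-case statements, and particular models can behave better.

The lower bound uses the following *block construction*. Let $A_1,A_2\subset(0,p]$ be disjoint unions of unit cells $(j-1,j]$. Take $|A_1|$ of the $\xi_i$ uniform on $A_1$, take $|A_2|$ of them uniform on $A_2$, and take one uniform on each remaining cell, all independently. Then the variables $X_i=(p/\xi_i)^\gamma$ have an exactly Pareto average. We always choose
$$A_1=(k_1-n,k_1]\cup(2k,2k+n],\qquad k_1=\lfloor k/e\rfloor,\tag{4}$$
for an integer $n=o(k)$.

**Example 1.** Take $n=\lceil k^{4/5}\rceil$ and $A_2=(k,k+\lceil\sqrt k\,\rceil]$, and let $k\to\infty$ and $k/p\to0$. All conditions of Theorem 2.2 of EH hold, with $R(x,y)=\min\{x,y\}$, and
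$$k^{4/5}\Big(\frac{\widehat\gamma}\gamma-1\Big)\xrightarrow{d}-\frac e{\sqrt8}Z_1+\Big(\frac{e^2}{12}+\frac{\max\{Z_1,0\}}{\sqrt2}\Big)^{1/2}Z_2.$$
The limit has mean zero and third moment $-3e/8$, so it is not normal.

## 3. Leading example: Heterogeneous locations model

The leading example of EH multiplies deterministic power law scales by i.i.d. variables. We consider its additive counterpart,
$$X_i=(p/i)^\gamma+\varepsilon_i,\qquad i=1,\dots,p,\tag{5}$$
in which sizes obeying Zipf's law are observed with error. We assume that the $\varepsilon_i$ are i.i.d., bounded and centered, with a fixed continuous distribution function $F_\varepsilon$. Put
$$\theta_p=(k/p)^\gamma,\qquad \Gamma=\int F_\varepsilon(y)(1-F_\varepsilon(y))\,dy>0.$$

**Theorem 3.1.** *In model (5), suppose that $\theta_p\to0$ and $k\theta_p\to\infty$. Then $\sigma_p^2\sim\Gamma\theta_p/\gamma$ and*
$$\mathcal K\left(\frac{\sqrt k(\widehat\gamma-\gamma)}{\gamma\sigma_p}\right)=O\left(\frac{\log k}{\sqrt{k\theta_p}}+\sqrt{k\theta_p^3}\right).$$
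*If moreover $k\theta_p/\log^2k\to\infty$ and $k\theta_p^3\to0$, then*
$$\sqrt{k/\theta_p}\,(\widehat\gamma-\gamma)\xrightarrow{d}\mathrm N(0,\gamma\Gamma).$$

Under the last two conditions the normalization in (1) yields only the limit zero. In this model $w\sim s$, so Theorem 2.2 goes beyond the worst-case boundary $k^{4/5}$ and allows rates up to $o(k/\log k)$.

## 4. Extreme quantile estimation

The Weissman (1978) estimator of $x_\tau=Q_p(1-\tau)$ is $\widehat x_\tau=X_{p-k:p}(k/(p\tau))^{\widehat\gamma}$. Suppose that $\Lambda=\log(k/(p\tau))\ge1$, and put
$$a=1-\frac1\Lambda,\qquad s_a=\operatorname{sd}(S-aN(k)),\qquad \omega_\tau=\frac k\gamma\left|\gamma_p-\frac{\log(x_\tau/u_p)}\Lambda\right|.$$
The last quantity is the extrapolation bias. It vanishes for a Pareto average.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, if $\Lambda\ge1$, then*
$$\mathcal K\left(\frac k{\gamma\Lambda s_a}\log\frac{\widehat x_\tau}{x_\tau}\right)\le C\left\{\frac{M+\omega+\omega_\tau}{s_a}+\min\left(\frac{Mw}{s_a^2},\frac{\sqrt w}{s_a}\right)\right\}.$$

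## 5. Proofs

### 5.1. Proofs from Section 2

We will use the following elementary fact for nonnegative numbers:
$$|x^2-y^2|\le A(x+y)+B\quad\Longrightarrow\quad|x-y|\le A+\sqrt B.\tag{6}$$

We also use the Cramér-type theorem of Rudzkis, Saulis and Statulevičius, in a form that follows from Theorem 2.1 of Döring, Jansen and Schubert (2022). If $X$ has mean zero, variance one and cumulants satisfying $|\kappa_j|\le(j-2)!/\Delta^{j-2}$ for $j\ge3$, then
$$\left|\log\frac{\mathbb P(X\ge x)}{1-\Phi(x)}\right|\le\frac{C(1+x^3)}\Delta\qquad(x\ge0,\ 1+x\le c\Delta).\tag{7}$$
By continuity of the bound, the same holds for $\mathbb P(X>x)$.

The reflection argument in the first lemma is due to Eremenko and Fryntov (2021), and the coefficient estimate is the classical one for typically real functions. Heerten, Sambale and Thäle (2022) give related cumulant bounds. The passage from (7) to quantiles is standard; see Mason and Zhou (2012).

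**Lemma 5.1.** *Let $Y$ be bounded, with mean $\mu$, standard deviation $\varsigma$ and quantile function $q$. If $\mathbb Ee^{\lambda Y}\ne0$ for all complex $\lambda$ with $|\operatorname{Im}\lambda|<1/b$, then*
$$|q(\Phi(z))-\mu-\varsigma z|\le Cb(1+z^2),\qquad z\in\mathbb R.$$

*Proof.* We may take $b=1$ and $\mu=0$. Let $K(\lambda)=\log\mathbb Ee^{\lambda Y}$ on the strip, with $K(0)=0$, and let $u=\operatorname{Re}K$. Then $u(x+iy)\le u(x)$ and $|u(x)|\le\|Y\|_\infty|x|$. Apply Harnack's inequality to $\|Y\|_\infty(|x|+1)-u$ on the unit disc centered at $x$. This shows that $|u(x+iy)|=O(1+|x|)$ on each smaller strip.

Fix $0<y_0<1/2$. The harmonic function $u(x+iy)-u(x+i(2y_0-y))$ is nonnegative on the boundary of the strip $0\le y\le y_0$. By the Phragmén–Lindelöf theorem it is nonnegative inside. Letting $y\uparrow y_0$ gives
$$\operatorname{Im}K'(x+iy_0)=-\partial_yu(x+iy_0)\ge0.$$
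The cumulants of $Y$ satisfy
$$\frac{\kappa_{j+1}}{2^jj!}=\frac2\pi\int_0^\pi\operatorname{Im}K'(e^{i\phi}/2)\sin(j\phi)\,d\phi,\qquad j\ge1.$$
Since $|\sin j\phi|\le j\sin\phi$, the left-hand side is at most $j\varsigma^2/2$ in absolute value. Hence
$$|\kappa_j|\le(j-2)!\,8^{j-2}\varsigma^2,\qquad j\ge2.$$

In particular $K(\pm1/16)\le\varsigma^2$, so $\mathbb P(\pm Y\ge y)\le\exp(\varsigma^2-y/16)$. It follows that $|q(\Phi(z))|\le C(\varsigma^2+1+z^2)$. This proves the lemma when $\varsigma\le C_1(1+|z|)$, for any fixed $C_1$.

For the remaining case, apply (7) to $\pm Y/\varsigma$ with $\Delta=\varsigma/8$. For $x\ge0$, the derivative of $-\log(1-\Phi)$ is at least $c(1+x)$ on $[(x-1)/2,\infty)$. The distribution function $F$ of $Y$ therefore satisfies
$$|\Phi^{-1}(F(\varsigma x))-x|\le C_2(1+x^2)/\varsigma\qquad\text{if }1+|x|\le c_2\varsigma,$$
for suitable absolute constants $C_2,c_2$. Put $x_\pm=z\pm9C_2(1+z^2)/\varsigma$. If $C_1$ is large and $\varsigma>C_1(1+|z|)$, then $|x_\pm|\le1+2|z|$, both points lie in the stated range, and $1+x_\pm^2\le8(1+z^2)$. Thus $F(\varsigma x_-)<\Phi(z)<F(\varsigma x_+)$, which completes the proof. ∎

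In the next two lemmas, $(V_i,B_i)$ are finitely many independent pairs with $B_i\in\{0,1\}$, $\mathbb EV_i=0$ and $|V_i|\le b$. We write $V=\sum V_i$ and $B=\sum B_i$, and assume that $\mathbb P(B=k)>0$. The first proof is a standard argument for stable polynomials; compare Borcea, Brändén and Liggett (2009).

**Lemma 5.2.** *We have $\mathbb E[e^{\lambda V}\mid B=k]\ne0$ for $|\operatorname{Im}\lambda|<\pi/(4b)$.*

*Proof.* If $\mathbb P(B_i=j)>0$, then $e_{ij}=\mathbb E\,e^{\lambda V_i}\mathbb 1[B_i=j]$ is nonzero and has argument in $(-\pi/4,\pi/4)$. Indices with deterministic $B_i$ contribute nonzero factors, so we may remove them and adjust $k$.

Now $\mathbb E\,e^{\lambda V}\mathbb 1[B=k]$ is the coefficient of $z^k$ in $\prod_i(e_{i0}+e_{i1}z)$. This polynomial has degree at least $k$, and all its zeros lie in the open left half-plane. By the Gauss–Lucas theorem, its $k$th derivative does not vanish at zero. ∎

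**Lemma 5.3.** *Let $v=\operatorname{var}B$ and $\varsigma_0=\operatorname{sd}V$. Let $\mu$ and $\varsigma$ be the mean and standard deviation of $V$ given $B=k$. If $y\ge1$ satisfies*
$$|k-\mathbb EB|\le y(\sqrt v+y),\qquad|\operatorname{cov}(V,B)|\le by(\sqrt v+y),$$
*then $|\mu|+|\varsigma-\varsigma_0|\le Cby^3$.*

*Proof.* First suppose that $\sqrt v\le8y$. The law of $(B_i)$ given $B=j$ is stochastically increasing in $j$ (Efron (1965)). By Strassen's (1965) theorem, we can couple $(B_i)$ with a vector $(B_i')$ having its law given $B=k$, so that the two differ in exactly $|B-k|$ coordinates. Keep $V_i$ where they agree. Elsewhere, redraw it independently from the law of $V_i$ given the new value of $B_i$. The new sum $V'$ has the law of $V$ given $B=k$, and
$$\|V'-V\|_2\le2b\|B-k\|_2\le Cby^2.$$
This bounds both $|\mu|$ and $|\varsigma-\varsigma_0|$.

Now suppose that $\sqrt v>8y$. Then $v>64$ and $|k-\mathbb EB|\le2y\sqrt v\le v/4$. Put $\pi_i=\mathbb EB_i$ and
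$$f_J(z)=\prod_{i\notin J}(1+\pi_i(z-1)),\qquad \Pi_l(J)=\frac{[z^k]\,(z-1)^lf_J(z)}{\mathbb P(B=k)},$$
where $[z^k]$ extracts a coefficient. We claim that
$$|\Pi_l(J)|\le C(y/\sqrt v)^l\qquad(1\le l\le3,\ |J|\le2).\tag{8}$$

To prove this, tilt the law by $e^{\theta B}$. For $|\theta|\le1$, the variance of each $B_i$ changes by a factor in $[e^{-1},e]$. The derivative of the tilted mean is the tilted variance. So some $\theta$ with $|\theta|\le\min\{1,2ey/\sqrt v\}$ makes the tilted mean of $B$ equal to $k$. An integer mean of a sum of independent Bernoulli variables is a mode (Darroch (1964)). Chebyshev's inequality then gives
$$\mathbb P(B=k)\ge c\,v^{-1/2}e^{-k\theta}f_\emptyset(e^\theta).$$
For $z=e^{\theta+i\phi}$ with $|\phi|\le\pi$, we have
$$|z-1|\le C(|\theta|+|\phi|),\qquad |f_J(z)|\le Cf_\emptyset(e^\theta)e^{-cv\phi^2}.$$
The second bound follows from $|1-x+xe^{i\phi}|^2=1-2x(1-x)(1-\cos\phi)$, applied to the tilted probabilities. Cauchy's formula on the circle $|z|=e^\theta$ now proves (8).

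Let $a_i=\operatorname{cov}(V_i,B_i)$ and $a_i'=\operatorname{cov}(V_i^2,B_i)$. Then
$$\mathbb EV_iz^{B_i}=a_i(z-1),\qquad \mathbb EV_i^2z^{B_i}=(1+\pi_i(z-1))\,\mathbb EV_i^2+a_i'(z-1).$$
Extracting coefficients gives
$$\mu=\sum_ia_i\Pi_1(\{i\}),\qquad \mu^2+\varsigma^2-\varsigma_0^2=\sum_ia_i'\Pi_1(\{i\})+\sum_{i\ne j}a_ia_j\Pi_2(\{i,j\}).$$
For $i\notin J$ we have $\Pi_l(J\cup\{i\})=\Pi_l(J)-\pi_i\Pi_{l+1}(J\cup\{i\})$. By (8), therefore,
$$\Pi_1(\{i\})=\Pi_1(\emptyset)+O(y^2/v),\qquad\Pi_2(\{i,j\})=\Pi_2(\emptyset)+O(y^3/v^{3/2}).$$
The hypotheses and the Cauchy–Schwarz inequality give
$$\Big|\sum a_i\Big|\le2by\sqrt v,\qquad\sum|a_i|\le\min\{2bv,\varsigma_0\sqrt v\},\qquad\sum|a_i'|+\sum a_i^2\le2b\varsigma_0\sqrt v.$$
In particular $(\sum|a_i|)^2\le2b\varsigma_0v^{3/2}$. Substituting these bounds yields
$$|\mu|\le Cby^2,\qquad|\varsigma^2-\varsigma_0^2|\le C(b\varsigma_0y^3+b^2y^4).$$
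An application of (6) finishes the proof. ∎

We return to the data. Let $\bar Y_i=\min\{Y_i,M\}$ and $\bar S=\sum\bar Y_i$. By Assumption 2.2,
$$\mathbb P(S\ne\bar S)\le1/k,\qquad0\le\mathbb E(S-\bar S)\le1,\qquad\operatorname{sd}(S-\bar S)\le1.\tag{9}$$
Put $\bar\beta=\operatorname{cov}(\bar S,N(k))/w^2$, with $\bar\beta=0$ if $w=0$. Since $\bar Y_i$ vanishes when $\xi_i>k$, we have $0\le\bar\beta\le M$.

Write $\bar g(t)=\operatorname{sd}(\bar S-\bar\beta N(t))$ and $w_t=\operatorname{sd}N(t)$. By independence and (3), each of
$$|w_t^2-w_{t'}^2|,\qquad\operatorname{var}(N(t)-N(t')),\qquad M^{-1}|\operatorname{cov}(\bar S,N(t)-N(t'))|$$
is at most $|t-t'|$. Consequently,
$$|\bar g(t)-\bar g(t')|\le\bar\beta|t-t'|^{1/2},\qquad|\bar g^2(t)-\bar g^2(t')|\le3\bar\beta M|t-t'|,\tag{10}$$
$$|\operatorname{cov}(\bar S-\bar\beta N(t),N(t))|\le2M|t-k|.\tag{11}$$
Let $\xi_{(1)}<\dots<\xi_{(p)}$ be the ordered $\xi_i$, and put $\zeta=\xi_{(k+1)}$.

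**Lemma 5.4.** *On an extension of the probability space there are independent standard normal variables $Z_1,Z_2$ such that, almost surely,*
$$|\zeta-k-wZ_1|\le C\Xi^2,\qquad|\bar S-\mathbb E\bar S+\bar\beta wZ_1-\bar g(k+wZ_1)Z_2|\le CM\Xi^4.$$

*Proof.* Put $z(t)=\Phi^{-1}(\mathbb P(\zeta\le t))$ and $Z_1=z(\zeta)$. Since $\zeta$ has a continuous distribution, $Z_1$ is standard normal.

Fix $t$ with $z=z(t)$ finite. Then $\mathbb P(N(t)\le k)=\Phi(-z)$. So the quantile of $N(t)$ is at most $k$ at level $\Phi(-z)$, and at least $k+1$ at every higher level. The Laplace transform of $N(t)$ has no zeros for $|\operatorname{Im}\lambda|<\pi$. Lemma 5.1 therefore gives
$$|t-k-w_tz|\le C(1+z^2).\tag{12}$$
Since $|w_t^2-w^2|\le|t-k|$, it follows from (6) that $|w_t-w|\le C(1+|z|)$. This proves the first assertion.

Let $I$ be the index with $\xi_I=\zeta$. Given $(I,\zeta)=(j,t)$, the variables $(\xi_i)_{i\ne j}$ have their original law, conditioned on exactly $k$ of them being at most $t$. For fixed $(j,t)$ define
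$$B_i=\mathbb 1[\xi_i\le t],\qquad V_i=\bar Y_i-\bar\beta B_i-\mathbb E(\bar Y_i-\bar\beta B_i),$$
and let $V$ and $B$ be the sums over $i\ne j$. Then $|V_i|\le b:=2M$. In the notation of Lemma 5.3, and using (11),
$$|k-\mathbb EB|\le|t-k|+1,\qquad|\operatorname{cov}(V,B)|\le b(|t-k|+1),$$
$$\sqrt v\ge w_t-1,\qquad|\varsigma_0-\bar g(t)|\le b.$$
By (12), that lemma applies with $y=C(1+|z(t)|)$.

Define $Z_2$ by letting $\Phi(Z_2)$ be the distributional transform of $V$ under its conditional law given $(I,\zeta)$. Then $Z_2$ is standard normal and independent of $(I,\zeta)$, and $V$ equals its conditional quantile at level $\Phi(Z_2)$. Lemmas 5.1–5.3 yield
$$|V-\bar g(\zeta)Z_2|\le CM\Xi^4.$$
Since $N(\zeta)=k+1$, we also have
$$V+V_I=\bar S-\mathbb E\bar S+\bar\beta(\zeta-k-1).$$
It remains to replace $\zeta$ by $k+wZ_1$, using the first assertion and the first inequality in (10). ∎

*Proof of Theorem 2.1.* Let $\Omega$ be the event that $S=\bar S$, $|\zeta-k|\le\ell$ and $|N(k)-k|\le\ell$. Apply Bernstein's inequality to $N(k-\ell)$, $N(k)$ and $N(k+\ell)$, whose variances are at most $3k/2$. Together with (9), this gives
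$$\mathbb P(\Omega^c)\le k^{-1}+4k^{-2.7}\le2/k.$$

For later use we treat, for $0\le a\le1$, the statistic
$$W_a=W+(1-a)\frac k\gamma\log\frac{X_{p-k:p}}{u_p}.$$
By (3), on $\Omega$,
$$W_a=\sum_{j\le k}h(\xi_{(j)})-\mathbb ES-akh(\zeta),\qquad S=\sum_{j\le N(k)}h(\xi_{(j)}).$$
The two sums differ by $|N(k)-k|$ terms whose arguments lie between $k$ and $\zeta$. Since $h$ is monotone and $h(k)=0$, their difference is at most
$$\ell|h(\zeta)|\le\ell(\ell+\omega)/k\le9\log k+\omega$$
in absolute value. Also $|kh(\zeta)+\zeta-k|\le\omega$. Hence (9) and Lemma 5.4 give, on $\Omega$,
$$|W_a-(a-\bar\beta)wZ_1-\bar g(k+wZ_1)Z_2|\le C(M+\omega)\Xi^4.\tag{13}$$

It remains to remove the bars. We have $|\beta-\bar\beta|(1+w)\le2M$. This follows from (9) if $w\ge1$, and from $\bar\beta\le M$ otherwise. For $t=k+wz$,
$$w_t\le w+\sqrt{w|z|}\le(1+w)(1+|z|),$$
so $|g(t)-\bar g(t)|\le1+2M(1+|z|)$. The theorem follows from (13) with $a=1$. ∎

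The next lemma converts the coupling into a bound on the Kolmogorov distance. Part (ii) allows the conditional variance to vanish.

**Lemma 5.5.** *Let $\rho\ge0$ and $\mu$ be measurable functions, and let $\lambda\ge0$.*

(i) *If $\rho\ge\rho_*>0$, then $\mathbb P(|\mu(Z_1)+\rho(Z_1)Z_2|\le\lambda\Xi^4)\le C\lambda/\rho_*$. The same bound holds for any affine function of $(Z_1,Z_2)$ with standard deviation at least $\rho_*$.*

(ii) *Suppose that $\alpha^2+\rho^2(0)=1$ and that $\rho^2$ is Lipschitz with constant $\nu$. If $|Y-\alpha Z_1-\rho(Z_1)Z_2|\le\lambda\Xi^4$ on an event $E$, then $\mathcal K(Y)\le C(\lambda+\nu)+\mathbb P(E^c)$.*

*Proof.* (i) By Fubini's theorem, the part of the event in the annulus $j\le\|(z_1,z_2)\|<j+1$ has area at most $C\lambda(j+1)^5/\rho_*$. The normal density there is at most $e^{-j^2/2}$. Sum over $j\ge0$. For an affine function, first rotate the coordinates.

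(ii) We may assume $\nu\le1$. If $\rho^2(0)\ge1/2$, then $|\rho(z)-\rho(0)|\le\sqrt2\,\nu|z|$. On $E$, the variable $Y$ is then within $C(\lambda+\nu)\Xi^4$ of the standard normal variable $\alpha Z_1+\rho(0)Z_2$, and (i) applies.

Otherwise $\alpha^2>1/2$. Fix $x$, and put $z_x=x/\alpha$ and $Y_x=\alpha Z_1+\rho(z_x)Z_2$. Suppose that $E$ occurs and that exactly one of $Y\le x$ and $Y_x\le x$ holds. Then
$$|\alpha|\,|Z_1-z_x|\le(\rho(Z_1)+\rho(z_x))|Z_2|+\lambda\Xi^4.$$
The Lipschitz condition and (6) give $|\rho(Z_1)-\rho(z_x)|\le C(\lambda+\nu)\Xi^2$. Thus
$$|Y_x-x|\le|Y_x-Y|\le C(\lambda+\nu)\Xi^4.$$
By (i), this has probability at most $C(\lambda+\nu)$.

Finally, $Y_x$ is centered normal, with $\operatorname{var}Y_x\ge1/2$ and $|\operatorname{var}Y_x-1|\le\sqrt2\,\nu|x|$. By the mean value theorem,
$$|\mathbb P(Y_x\le x)-\Phi(x)|\le C\nu x^2\exp\Big(-\frac{x^2}{2(1+\sqrt2|x|)}\Big)\le C\nu.\qquad∎$$

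*Proof of Theorem 2.2.* We prove, for every $a\in[0,1]$ and $s_a=\operatorname{sd}(S-aN(k))$, that
$$\mathcal K(W_a/s_a)\le C\left\{\frac{M+\omega}{s_a}+\min\left(\frac{Mw}{s_a^2},\frac{\sqrt w}{s_a}\right)\right\}.\tag{14}$$
The theorem is the case $a=1$.

We may assume $s_a\ge2$. Let $\bar s=\operatorname{sd}(\bar S-aN(k))$. By (9), $|\bar s-s_a|\le1$, so replacing $s_a$ by $\bar s$ costs at most $C/s_a$. Also $\bar s\le M\sqrt k$, so $\mathbb P(\Omega^c)\le CM/\bar s$. The variables $\bar S-\bar\beta N(k)$ and $N(k)$ are uncorrelated, and therefore
$$\bar s^2=(a-\bar\beta)^2w^2+\bar g^2(k),\qquad\bar\beta w\le w+\bar s.\tag{15}$$

Divide (13) by $\bar s$, and apply Lemma 5.5(ii) with $\alpha=(a-\bar\beta)w/\bar s$ and $\rho(z)=\bar g(k+wz)/\bar s$. By (10) and (15) we can take $\nu=3M(w+\bar s)/\bar s^2$. This proves (14) with the first entry of the minimum. If $w\le\bar s$, that entry is at most $CM/s_a$, and we are done.

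If $w>\bar s$, then $\bar\beta\le2$, and (10) gives $|\rho(z)-\rho(0)|\le2\sqrt{w|z|}/\bar s$. Apply the lemma again, with the constant function $\rho(0)$ and with $\lambda=C(M+\omega+\sqrt w)/\bar s$. This gives the second entry. ∎

*Proof of Lemma 2.1.* Let $B_i=\mathbb 1[\xi_i\le k]$ and $L_i=Y_i-B_i$. Since $L_i$ vanishes when $B_i=0$, the Cauchy–Schwarz inequality gives $\operatorname{var}L_i\ge\mathbb P(B_i=0)\,\mathbb EL_i^2$. Hence, for $0<y\le1$,
$$w^2=\sum_i\mathbb P(B_i=0)\mathbb P(B_i=1)\le\sum_i\mathbb P(|Y_i-1|<y)+\frac{s^2}{y^2}.$$
The last sum is at most
$$k\{G_p(e^{y-1})-G_p(e^{-y-1})\}\le2ky+2k\sup_{0<x\le1}|G_p(x)-x|.$$
Take $y=\sigma_p^{2/3}$, or let $y\downarrow0$ if $\sigma_p=0$. If $\sigma_p>1$, use $w^2\le k$ instead. ∎

*Proof of Theorem 2.3.* In this proof, constants may depend on $\eta$ and $\delta$. For $y\ge0$,
$$\sum_i\mathbb P(Y_i>y)=kG_p(e^{-y})\le2ke^{-\eta y}.$$
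Thus $\sigma_p\le C$, and the assertion is trivial for bounded $k$. For large $k$, Assumption 2.2 holds with $M=3\eta^{-1}\log k$. Moreover,
$$\frac k\gamma|\gamma_p-\gamma|=k\left|\int_0^1(G_p(x)-x)\frac{dx}x\right|\le\frac{b_p\sqrt k}\eta.\tag{16}$$

For $x>0$, the inequality $Q_p(1-t/p)\le u_px^{-\gamma}$ is equivalent to $G_p(x)\le t/k$. For large $k$ and $|t-k|\le\ell$, it follows that $Q_p(1-t/p)>0$ and $|e^{-h(t)}-t/k|\le2b_p/\sqrt k$. So Assumption 2.1 holds, and
$$\omega\le C(\log k+b_p\sqrt k).\tag{17}$$

Let $\epsilon=k^{-1/2}\sigma_p^{-5/3}$. We may assume $\epsilon\le1$, that is, $\sigma_p\ge k^{-3/10}$. Lemma 2.1 then gives $w^2\le5k\sigma_p^{2/3}$, so $w/s^2\le\sqrt5\,\epsilon$. Finally,
$$\frac{\log k}s=\sigma_p^{2/3}\,\epsilon\log k,\qquad\frac{\log k}s\le\frac{\log k}{k^{1/5}}\sqrt\epsilon.\tag{18}$$
Insert these estimates into Theorem 2.2, and use (16) to change the centering. ∎

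*Proof of Corollary 2.1.* Part (i), and part (ii) for $\sigma>0$, follow from Theorem 2.3. If $\sigma=0$, then (10), (13), (15) and (17) give
$$W=O_{\mathbb P}(M+\omega+s+M\sqrt w)=o_{\mathbb P}(\sqrt k),$$
and (16) completes the argument.

Under the conditions of EH, we have $b_p\to0$ and $F_p$ is continuous. Hence $\sigma_p^2$ is the variance of $\int_0^1V_p(x)\,dx/x-V_p(1)$, where
$$V_p(x)=k^{-1/2}\sum_i\{\mathbb 1[X_i>u_px^{-\gamma}]-\mathbb P(X_i>u_px^{-\gamma})\}.$$
The covariance function of $V_p$ converges to $\min\{x,y\}-R(x,y)$ (EH, proof of Lemma 7.4). On $(0,1]^2$ it is bounded in absolute value by $(G_p(x)G_p(y))^{1/2}\le2(xy)^{\eta/2}$. By dominated convergence, $\sigma_p^2$ tends to the variance of the same functional of the limiting process. EH compute this variance as $1-R(1,1)$ in the proof of their Theorem 2.2. ∎

*Proof of Theorem 2.4.* A power transformation reduces the problem to $\gamma=1$. Let $D=D(k,p,\sigma)$ be the supremum, over the samples allowed in the theorem, of the infimum displayed there. It is nonincreasing in $\sigma$. If the theorem is false, there is a sequence along which $k\to\infty$, $\sigma\to0$ and $D=o(r(k,\sigma))$.

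We may assume that $\epsilon$ in (2) tends to zero. Otherwise, pass to a subsequence on which it is bounded away from zero, and increase $\sigma$ until $\epsilon=\max\{D,k^{-1/4}\}$, using the original value of $D$. Then $\epsilon\to0$, $\sigma\to0$ and $r/\epsilon\to\infty$, so the relation $D=o(r)$ is preserved.

Use the block construction with (4) and
$$n=\lceil k\sigma^{2/3}\rceil,\qquad m=\lceil\sqrt{n/2}\,\rceil,\qquad\kappa=\min\{\tfrac18\log k,\epsilon^{-1/2}\},$$
$$A_2=(k_2,k_2+m]\cup(k,k+m],\qquad k_2=\lfloor ke^{-1-\kappa}\rfloor.$$
Here $\kappa\to\infty$, $m=o(k_2)$ and $k_2+n=o(k)$, so the blocks are eventually disjoint. Put $s_0^2=n^3/k^2$. Then $s_0^2\sim k\sigma^2$, $\sqrt n/s_0^2\sim\epsilon$, and eventually $s_0\ge k^{1/5}$.

Let $L=S-N(k)$. For a variable in the lower part of $A_1$, its summand in $L$ is $(en/k)(U+o(1))$, with $U$ uniform on $(0,1)$. In the lower part of $A_2$ the summand is $\kappa+o(1)$. In both upper parts it is zero. The contributions are therefore as follows.

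| Variables | $\operatorname{var}L$ | $\operatorname{cov}(L,N(k))$ | $\operatorname{var}N(k)$ |
|---|---|---|---|
| block $A_1$ | $(5e^2/24+o(1))s_0^2$ | $(e/4+o(1))s_0\sqrt n$ | $n/2$ |
| block $A_2$ | $O(m\kappa^2)=O(s_0^2)$ | $O(m\kappa)=o(s_0\sqrt n)$ | $m/2$ |
| single cells | $O(1)$ | $0$ | $0$ |

Since $5e^2/24>1$, eventually $\sigma_p\ge\sigma$. Furthermore,
$$s\asymp s_0,\qquad w\sim\sqrt{n/2},\qquad(1-\beta)w=-\frac{\operatorname{cov}(L,N(k))}w\sim-\frac{es_0}{\sqrt8},\qquad\beta\to1.\tag{19}$$
The number $\alpha_p=(1-\beta)w/s$ is negative, is bounded away from zero, and satisfies $\alpha_p^2\le3/5+o(1)$. Along a subsequence, $\alpha_p\to\alpha\in(-1,0)$.

We next compute $g^2(k+u)-g^2(k)$ for $|u|\le k/2$. Block $A_1$ contributes nothing, and the single cells contribute $O(1)$. With $\bar u=\min\{\max\{u,0\},m\}$, block $A_2$ contributes
$$\beta^2\bar u\Big(1-\frac{\bar u}{2m}\Big)+\beta\bar u(\kappa+1-\beta+o(1))=\kappa\bar u(1+o(1)).$$
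Put $\chi(z)=\min\{\max\{z,0\},1\}$ and $\nu=\kappa w/s^2$. Uniformly for $|wz|\le k/2$,
$$g^2(k+wz)/s^2=1-\alpha_p^2+\nu\chi(z)+o(\nu).$$

We have $\nu\asymp\kappa\epsilon\asymp r(k,\sigma)\to0$ and $1/k=o(\nu)$. Since $\sigma_p\asymp\sigma\to0$, the estimates in (18) also give $(\log k)/s=o(\nu)$. By Theorem 2.1, outside an event of probability $O(1/k)$,
$$\big|W/s-\alpha_pZ_1-\{1-\alpha_p^2+\nu\chi(Z_1)\}^{1/2}Z_2\big|\le o(\nu)\,\Xi^4.$$

Now apply Lemma 5.5(i), condition on $Z_1$, and expand in the conditional variance, using $\partial_v\Phi(y/\sqrt v)=\frac12\partial_y^2\Phi(y/\sqrt v)$. With $\varphi=\Phi'$, this gives for each $x$
$$\mathbb P(W/s\le x)=\Phi(x)+\frac\nu2(\varphi\bar\chi)'(x)+o(\nu),\qquad\bar\chi(x)=\mathbb E\chi\big(\alpha x+\sqrt{1-\alpha^2}\,Z_1\big).$$

Because $D=o(\nu)$, the left-hand side also equals $\Phi((x-\mu)/\varsigma)+o(\nu)$ for some sequences $\mu,\varsigma$ not depending on $x$. Applying $\Phi^{-1}$ shows that $(\varphi\bar\chi)'/\varphi$ is a pointwise limit of affine functions. Hence $(\varphi\bar\chi)'(x)=(a_0+a_1x)\varphi(x)$ for some constants $a_0,a_1$. Integration over $\mathbb R$ gives $a_0=0$, and then $\bar\chi\equiv-a_1$. But $\alpha<0$ implies $\bar\chi(-\infty)=1$ and $\bar\chi(\infty)=0$, a contradiction. ∎

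*Proof for Example 1.* Put $m=\lceil\sqrt k\,\rceil$. The first and third rows of the table are unchanged, and the second row is now zero. So (19) holds, with $s_0\sim k^{1/5}$ and $w\sim k^{2/5}/\sqrt2$. Also
$$g^2(k)=s^2-(1-\beta)^2w^2\sim e^2s_0^2/12.$$
For fixed $z$ and $u=w\max\{z,0\}=o(m)$,
$$g^2(k+wz)-g^2(k)=\beta^2u(1-u/m)+O(1).$$
Dividing the inequality in Theorem 2.1 by $k^{1/5}$ gives the stated limit.

The average is exactly Pareto, so only Assumption 2.4 of EH needs checking. For $t\to\infty$ with $t/p\to0$,
$$\frac1t\sum_i\mathbb P(\xi_i\le tx)\mathbb P(\xi_i\le ty)=\min\{x,y\}-\frac{\operatorname{cov}(N(tx),N(ty))}t.$$
The last term tends to zero because, for large $k$, $\operatorname{var}N(t)\le\frac14+(n+m)\mathbb 1[t\ge k/4]=o(t)$. ∎

### 5.2. Proofs from Sections 3 and 4

*Proof of Theorem 3.1.* Count the indices $i$ with $(p/i)^\gamma>x-\varepsilon_1$ and take expectations. Since $\varepsilon_1$ is bounded and centered, we obtain, uniformly in $p$ and in large $x$,
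$$pT_p(x)=p\,\mathbb E(x-\varepsilon_1)^{-1/\gamma}+O(1)=px^{-1/\gamma}(1+O(x^{-2}))+O(1).$$
Hence, uniformly for $k/2\le t\le2k$,
$$Q_p(1-t/p)=(p/t)^\gamma\{1+O(\theta_p^2+1/k)\}.$$
So Assumption 2.1 holds eventually, and $\omega=O(\log k+k\theta_p^2)$. Since $Y_i\le\log k+O(1)$, we may take $M=2\log k$. Then
$$\mathbb ES=\int_0^MpT_p(u_pe^{\gamma y})\,dy=k+O(\log k+k\theta_p^2).\tag{20}$$

The function $\psi=F_\varepsilon(1-F_\varepsilon)$ has compact support and bounded variation. Comparing a sum with an integral gives
$$w^2=\sum_{i=1}^p\psi\big(u_p-(p/i)^\gamma\big)=\frac p\gamma\int\psi(y)(u_p-y)^{-1-1/\gamma}\,dy+O(1)\sim\frac{\Gamma k\theta_p}\gamma.$$
Each $Y_i$ is a Lipschitz function of $\varepsilon_i$ with constant $1/(\gamma u_p)$, and eventually $Y_i=0$ for all $i>2k$. Thus $\operatorname{var}S=O(k\theta_p^2)=o(w^2)$, and $s\sim w$. Theorem 2.2 and (20) give the stated bound, and the limit law follows. ∎

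*Proof of Theorem 4.1.* With $a=1-1/\Lambda$, the variable $\frac k{\gamma\Lambda}\log(\widehat x_\tau/x_\tau)$ differs from $W_a$ by a constant of absolute value $\omega_\tau$. Apply (14). ∎
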